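# Resonant Lie Brackets in the Classical Extremum Seeking Loop: Universality, Its Exact Exceptions, and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flows generated by the classical extremum seeking loop $\dot x=u_1(t)-J(x)u_2(t)$ when its dithers are allowed to resonate. Let the unknown cost range over a compact family of continuous functions, none of them constant on a ball. We prove that the loop approximates every continuous vector field determined by the germ of the cost if and only if no cost agrees on a ball with a function $\varphi(\ell^\top x)$, $\varphi'''=c\varphi'$. We then obtain one sequence of dithers that gives a prescribed exponential–polynomial practical decay estimate, from a prescribed distance, for all real-analytic costs with a unique global minimizer. The degree is unknown and local minima are allowed. Finally, for uniformly analytic families without exceptional members and fields analytic in finitely many derivatives of the cost, accuracy $\varepsilon$ at a sampling instant requires only dither amplitude $\varepsilon^{-o(1)}$.

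## I. Introduction

Consider the system
$$\dot x=u_1(t)-J(x)\,u_2(t),\tag{1}$$
where $x\in\mathbb R^n$, the scalar cost $J$ is unknown but measured, and the dithers $u_1,u_2$ take values in $\mathbb R^n$. This is the basic perturb-and-demodulate loop of extremum seeking (ES). It is affine in the measurement and has no filter states.

The flows known to be accessible to ES have been found one at a time. Averaging and first-order Lie brackets give the gradient flow [3]–[5]. Newton flows have been obtained with additional states [6], [7]. Higher-order brackets [8] give a higher derivative of $J$, and with it exponential decay at flat minima of known degree [2]. Grushkovskaya and Eisa [1] showed that (1) can excite several orders at once. For $n=1$, their Lie bracket system is
$$\dot{\bar x}=-\sum_{k=0}^q\gamma_{2k+1}J^{(2k+1)}(\bar x).\tag{2}$$
Under sign conditions on these derivatives, they prove an estimate combining polynomial and exponential decay, and they raise the problem of a totally unknown degree. A later discrete-time method estimates the degree online, assuming two-sided power growth and a sign condition [9].

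**Motivation & Contribution.** The design in [1] excludes resonances between dithers of different orders, so that the resulting brackets need not be characterized [1, Assumption 2 and Remark 1]. This keeps (2) linear in $J$, which is a real limitation. If $\gamma_N\ne0$ for an odd $N\ge3$, the minimizer of $x^2+x^N+x^{2N}$ is not even an equilibrium of (2). We determine what the excluded brackets can do.

- On a compact family of continuous costs, (1) approximates every continuous local flow unless a cost agrees on a ball with a member of an explicit finite-dimensional family. Every nonconstant member of that family is an obstruction (Theorem 1).
- One sequence of dithers gives the combined practical estimate of [1], with freely chosen rates and radius, for all analytic costs with a unique global minimizer (Theorem 2).
- For uniformly analytic families without exceptional members, and flows analytic in finitely many derivatives, the sampled error decays faster than any power of the dither amplitude (Theorem 3).

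Approximating a given combination of brackets by oscillating inputs is classical [10]. Combining brackets with polynomial approximation is the standard method of ensemble control [11], [12]. The closest density result known to us is due to Agrachev and Sarychev [13], who treat (1) for the single, known Gaussian function $J$. The one-dimensional case of identity (5) below is known from the theory of identities of vector fields on the line; see [14], and [15] for the algebra generated by two such fields. The order-raising step in Theorem 3 follows [16], [17].

## II. Problem Statement and Main Idea

Let $D\subset\mathbb R^n$ be open, and let $\mathcal K\subset C(D)$ be compact for locally uniform convergence. The designer knows $\mathcal K$ but not $J\in\mathcal K$. We write $B_\rho$ for the open ball of radius $\rho$ about $0$, and $[X,Y]=\frac{\partial Y}{\partial x}X-\frac{\partial X}{\partial x}Y$.

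**Definition 1.** A *rule* is a continuous map $V:\mathcal K\times D\to\mathbb R^n$. It is *local* if $V(J,x)=V(\tilde J,\tilde x)$ whenever $J(x+\cdot)=\tilde J(\tilde x+\cdot)$ near $0$. It is *realizable* if, for every compact $K\subset D$ and $\varepsilon>0$, there are trigonometric polynomials $u_1,u_2$ with a common period such that
$$\Big\|x(t)-x(s)-\int_s^tV(J,x(\tau))\,d\tau\Big\|\le\varepsilon(1+t-s)\tag{3}$$
for all $J\in\mathcal K$, all solutions $x:[0,t]\to K$ of (1), and all $s\in[0,t]$.

Uniqueness of solutions is not assumed. If $V$ is Lipschitz in $x$, then (3) and Gronwall's inequality give the usual closeness to solutions of $\dot{\bar x}=V(J,\bar x)$.

**Definition 2.** A function on a ball is *Riccati* if it equals $\varphi(\ell^\top x)$, where $\|\ell\|=1$ and $\varphi'''=c\varphi'$ for some $c\in\mathbb R$.

Thus $\varphi$ is a polynomial of degree at most two, a combination of $1,e^{\kappa\xi},e^{-\kappa\xi}$, or a combination of $1,\cos\kappa\xi,\sin\kappa\xi$.

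The main idea is that resonant brackets perform multiplication. For $n=1$, a fixed combination of brackets sends any available field $Y$ to $rY$, where
$$r=J'J'''-(J'')^2 .$$
One more bracket sends two available fields $Y_1,Y_2$ to $r'Y_1Y_2$. Hence, where $r'\neq0$, the available fields contain an algebra of functions to which the Stone–Weierstrass theorem applies. For $J=x^2/2$ we have $r=-1$ and the mechanism fails. For the flat cost $J=x^4/4!$ we have $r=-x^4/12$. In this sense, flat costs allow more flows than quadratic ones.

## III. Main Results

### A. The Lie Brackets of the Loop

We treat continuous and analytic costs together. For $\rho>0$, a *window* is a function $w\in C(\overline{B_\rho})$, and a *reading* is a functional $a(w)=\int w\eta$ with $\eta\in C_c^\infty(B_\rho)$. For $\rho=0$, a window is an analytic germ at $0$, and a reading is a finite linear combination of its value and partial derivatives at $0$. In both cases, readings separate windows.

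Let $\mathcal A$ be the algebra of polynomials in readings, and write $a(J,x):=a(J(x+\cdot))$. This function is smooth in $x$, and the directional derivative $\partial_e$ of a reading is a reading. Let $\mathcal L_\rho\subset\mathcal A^n$ be the Lie algebra generated by the fields $e$ and $ae$, where $e\in\mathbb R^n$ and $a$ is a reading. Since $[v,ae]=(\partial_va)e$, the algebra $\mathcal L_0$ is generated by the fields $e$ and $Je$ of (1).

For a unit vector $e$, write $a'=\partial_ea$ and
$$M_e:=\{a\in\mathcal A:\ ae\in\mathcal L_\rho\}.$$
This linear space contains $1$ and all readings. It is closed under every $\partial_v$ and under $(a,b)\mapsto ab'-a'b$.

**Lemma 1.** *For $a,b\in M_e$, put*
$$\theta_{a,b}=a'\,db'-a''\,db-b'\,da'+b''\,da,\qquad \Delta_{a,b}=a'b'''-a'''b'.\tag{4}$$
*Then $\theta_{a,b}(Y)\in M_e$ for all $Y\in\mathcal L_\rho$, and $\Delta_{a,b}\,c_1c_2\in M_e$ for all $c_1,c_2\in M_e$.*

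*Proof.* Let $L_fY=[fe,Y]=fY'-df(Y)e$. Direct calculation gives
$$L_fL_gY=fg\,Y''+fg'\,Y'-\big(d(fg)(Y')+(f\,dg'-f'\,dg)(Y)\big)e .$$
Add this identity for $(f,g)=(a',b)$, $(-b',a)$ and $(ab'-a'b,1)$. The sums of $fg$ and of $fg'$ vanish, so
$$\big(L_{a'}L_b-L_{b'}L_a+L_{ab'-a'b}L_1\big)Y=-\theta_{a,b}(Y)\,e.\tag{5}$$
This proves the first claim.

With $r=a'b''-a''b'$, we have $\theta_{a,b}(ce)=2rc$, so $rM_e\subset M_e$. Since $r'=\Delta_{a,b}$, the second claim follows from
$$[c_1e,\,rc_2e]-[rc_1e,\,c_2e]=2\Delta_{a,b}\,c_1c_2\,e.\tag{6}$$
∎

The next lemma shows that these products can degenerate in all directions only at Riccati windows.

**Lemma 2.** *If a window $w$ is not Riccati, then $\mathbb R^n$ has a basis of unit vectors $e$, each admitting $a,b\in M_e$ with $\Delta_{a,b}(w)\ne0$. Moreover, for $\rho>0$ the Riccati windows form a closed set.*

*Proof.* Derivatives of $w$ are understood as distributions. For a reading $a$, consider the linear form $P_a(e)=\partial_ea(w)$ and the cubic form $T_a(e)=\partial_e^3a(w)$. For two readings, $\Delta_{a,b}(w)$ is the value at $e$ of the polynomial $P_aT_b-T_aP_b$. If one such polynomial is nonzero, it is nonzero on some basis. We may therefore assume that
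$$P_aT_b=T_aP_b\quad\text{for all readings }a,b.\tag{7}$$

*Step 1: proportional forms.* Suppose that all $P_a$ are multiples of one form $e\mapsto\ell^\top e$, $\|\ell\|=1$. Then $\partial_vw=0$ for $v\perp\ell$, so $w(x)=\varphi(\ell^\top x)$. Either $w$ is constant, or $P_a(\ell)\ne0$ for some $a$. In the second case, (7) at $e=\ell$ gives $\varphi'''=c\varphi'$. Thus $w$ is Riccati.

Conversely, a Riccati window satisfies (7) and has proportional forms $P_a$. Both conditions are closed, which proves the last assertion of the lemma.

*Step 2: reduction to quadratic windows.* Since $w$ is not Riccati, two forms $P_a,P_b$ are independent. By (7), $P_a$ divides $T_a$, say $T_a=QP_a$. Then (7) gives $T_b=QP_b$ for every reading $b$, that is,
$$\partial_e^3w=Q(e)\,\partial_ew\quad\text{for all }e\in\mathbb R^n.\tag{8}$$
Suppose that $Q(e)\ne0$, and take $v$ in the hyperplane $\ker dQ(e)$. Differentiating (8) with respect to $e$ in the direction $v$ gives
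$$3\partial_e^2\partial_vw=Q(e)\,\partial_vw.\tag{9}$$
Applying $\partial_e$ to (9) and $\partial_v$ to (8), we find $\partial_e\partial_vw=0$. Then (9) gives $\partial_vw=0$. So all $P_a$ vanish on a hyperplane, a contradiction. Hence $Q=0$, and $w$ is the restriction of a quadratic polynomial $J$ that is not a function of one linear form.

*Step 3: quadratic windows.* The unit vectors $e$ for which the constant $J''$ is nonzero contain a basis. Fix one of them, and let $\hat M=\{a(J,\cdot):a\in M_e\}$. We have $J\in\hat M$: for $\rho>0$, use a kernel of mass one with vanishing first and second moments. Hence $\hat M$ contains $J'$, $(J')^2-JJ''$ and
$$s=(J')^2-2J''J .$$
Here $s'=0$. The polynomial $s$ is not constant, since otherwise $J$ would be a function of the affine function $J'$. Choose $v$ with $\partial_vs\not\equiv0$.

We have $\theta_{s,J}=J''ds$ and $[Je,Jv]=JJ'v-J(\partial_vJ)e$. Lemma 1 therefore gives
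$$p:=J''JJ'\,\partial_vs\in\hat M,\qquad p'''=3(J'')^3\partial_vs\not\equiv0 .$$
Some partial derivative $b\in\hat M$ of $p$, possibly of order zero, has $b'''$ equal to a nonzero constant. Then $\Delta_{J',b}=J''b'''\ne0$. ∎

**Proposition 1.** *Let $V$ be a local rule such that $V(J,x)=0$ whenever $J$ is Riccati near $x$. Let $K\subset D$ be compact and $0<\rho<\operatorname{dist}(K,\partial D)$. Then $V$ is a uniform limit on $\mathcal K\times K$ of elements of $\mathcal L_\rho$.*

*Proof.* The windows $J(x+\cdot)$ with $(J,x)\in\mathcal K\times K$ form a compact set $Z$. By locality and compactness, $V$ induces a continuous function on $Z$. It vanishes at Riccati windows.

Given $\varepsilon>0$, apply Lemma 2 at every point of the compact set $\{\|V\|\ge\varepsilon\}$. Take a partition of unity and expand $V$ in the resulting bases. This shows that $V$ is within $\varepsilon$ of a finite sum of fields $fe$, where $f\in C(Z)$ is supported in $U=\{\Delta\ne0\}$ for some $\Delta=\Delta_{a,b}$, $a,b\in M_e$.

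By Lemma 1, $\Delta M_e$ is an algebra contained in $M_e$. Its elements vanish outside $U$. It contains $\Delta$ and the product of $\Delta$ with every reading, so it separates the points of $U$ and has no common zero there. By the Stone–Weierstrass theorem for the locally compact space $U$, its uniform closure contains $f$. ∎

### B. Extremum Seeking Design

We now pass from brackets to dithers. Because readings are averages, no derivative of the cost is needed.

**Lemma 3.** *Suppose that, for every compact $K\subset D$ and all small $\rho>0$, the rule $V$ is a uniform limit on $\mathcal K\times K$ of elements of $\mathcal L_\rho$. Then $V$ is realizable.*

*Proof.* Fix $K$ and $\varepsilon$. Multiply the costs by a cutoff function equal to one near $K$. They become uniformly bounded and uniformly equicontinuous on $\mathbb R^n$. Each $W\in\mathcal L_\rho$, and each of its $x$-derivatives, is then bounded uniformly in $(J,x)$.

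A *move* is a piecewise constant input on a finite interval. Since (1) has no drift, a move can be rescaled to any duration. Call $W\in\mathcal L_\rho$ *attainable* if, for small $\tau$ of either sign, there is a move under which every solution from $x^0$ ends at
$$x^0+\tau W(J,x^0)+o(\tau)$$
and stays within $\rho+o(1)$ of $x^0$, uniformly in $J$ and $x^0$. We claim that all of $\mathcal L_\rho$ is attainable.

Constant fields are attainable. For a field $ae$, approximate the reading $a$ uniformly by a Riemann sum $\sum_jc_jJ(x+h_j)$ with $h_j\in B_\rho$ and $\sum_j|c_j|$ bounded. For each $j$, shift by $h_j$, follow $\tau c_jJe$ for unit time, and shift back. Apart from the shifts, the total displacement is $O(\tau)$. By equicontinuity, the endpoint is as required if the mesh tends to zero with $\tau$.

Concatenation and scaling show that the attainable fields form a linear space. Let $X,Y$ be attainable. Repeating $N$ times the move for $\sigma/N$ is a perturbed Euler scheme. For large $N$, it reproduces the time-$\sigma$ flow of $X$ or $Y$ within $|\sigma|^3$, with excursions at most $\rho+O(\sigma)$. The commutator of four such flows ends at $x^0+\sigma^2[X,Y]+O(\sigma^3)$, and exchanging $X$ and $Y$ reverses the sign. This proves the claim.

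Now take $\rho\le\varepsilon/16$ so small that the cutoff equals one within $\rho$ of $K$, and every $V(J,\cdot)$ varies by at most $\varepsilon/3$ between points of $K$ at distance at most $2\rho$. Choose $W\in\mathcal L_\rho$ with $\|W-V\|\le\varepsilon/3$ on $\mathcal K\times K$. Choose $\tau>0$ such that $\tau\max_{\mathcal K\times K}\|V\|\le\varepsilon/4$ and the move for $W$ has endpoint error below $\varepsilon\tau/3$ and excursions below $2\rho$. Give this move duration $\tau$.

For $(J,x^0)\in\mathcal K\times K$, the two strict bounds persist under $L^1$-small changes of the input. Indeed, by the Arzelà–Ascoli theorem, a sequence of counterexamples would have a subsequence converging to a counterexample for the original input. We may thus replace the move by $\tau$-periodic trigonometric polynomials.

Each full period in $[s,t]$ contributes at most $\varepsilon\tau$ to the left side of (3). Each of the at most two remaining pieces contributes at most $4\rho+\varepsilon/4\le\varepsilon/2$. ∎

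**Theorem 1.** *Let $\mathcal K\subset C(D)$ be compact.*

1. *Every realizable rule is local.*
2. *Every local rule that vanishes whenever $J$ is Riccati near $x$ is realizable.*
3. *If some $J\in\mathcal K$ is Riccati and nonconstant on a ball, then some local rule is not realizable.*

*In particular, if no cost in $\mathcal K$ is constant on a ball, then (1) realizes all local rules if and only if no cost in $\mathcal K$ is Riccati on a ball.*

*Proof.* 1) Suppose that $J(x+\cdot)=\tilde J(\tilde x+\cdot)$ on $\overline{B_r}$. Let $K$ consist of the closed $r$-balls about $x$ and $\tilde x$. A solution $x+h(t)$ for $J$ with $h(0)=0$ gives a solution $\tilde x+h(t)$ for $\tilde J$ while $\|h\|\le r$. By (3), $\|h(t)\|=O(t+\varepsilon)$, and for small $t$ and $\varepsilon$,
$$\Big\|\int_0^t\big(V(J,x+h)-V(\tilde J,\tilde x+h)\big)d\tau\Big\|\le2\varepsilon(1+t).$$
Take $\varepsilon=t^2$, divide by $t$, and let $t\to0$.

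2) Combine Proposition 1 and Lemma 3.

3) Let $J=\varphi(\ell^\top x)$ on a ball, and let $E$ be the three-dimensional space of solutions of $f'''=cf'$. The coordinate $\xi=\ell^\top x$ obeys $\dot\xi=\ell^\top u_1-\varphi(\xi)\ell^\top u_2$, whose right side belongs to $E$ at each time. Near a point $\xi_0$, use the coordinate
$$\sigma=\xi,\qquad \sigma=e^{\sqrt c\,\xi},\qquad\text{or}\qquad\sigma=\tan\big(\sqrt{-c}\,(\xi-\xi_0)/2\big)$$
for $c=0$, $c>0$ or $c<0$, respectively. The fields $f\partial_\xi$ with $f\in E$ become exactly the polynomial fields in $\sigma$ of degree at most two. Thus $\sigma$ solves a Riccati equation, and any four solutions have constant cross-ratio, whatever the dithers.

Suppose that a rule smooth in $x$ is realizable and $\ell^\top V(J,x)=g(\xi)$. By (3), the local flow of $g\partial_\xi$ also preserves cross-ratios. It therefore consists of Möbius maps of $\sigma$, so $g\in E$. Since $1,\varphi,\varphi^2,\varphi^3$ are linearly independent, one of the local rules $J(x)^2\ell$ and $J(x)^3\ell$ is not realizable. ∎

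**Remark 1.** The proof of part 1 applies to any deterministic causal controller that sees only time and the measured cost. Away from Riccati costs, filter states and nonlinear functions of the measurement therefore add no realizable flows to those of (1).

### C. Costs of Unknown Degree

Fix $\lambda,\hat\lambda>0$ and $p>1$, and let $f(z)=-\lambda z-\hat\lambda\|z\|^{p-1}z$. The solutions of $\dot z=f(z)$ move along rays, with $\|z(t)\|=\beta(\|z(0)\|,t)$, where
$$\beta(r,t)=re^{-\lambda t}\Big(1+\frac{\hat\lambda}{\lambda}r^{p-1}\big(1-e^{-(p-1)\lambda t}\big)\Big)^{-\frac1{p-1}} .$$
This is the combined estimate of [1, Theorem 2].

**Theorem 2.** *For every $\delta>0$ there is a sequence of periodic trigonometric dithers $(u_1^k,u_2^k)$, depending only on $n,\delta,\lambda,\hat\lambda,p$, with the following property. Let $J$ be real-analytic near the closed ball of radius $4\delta$ about $x^\ast$, and let $x^\ast$ be its only global minimizer on that ball. Then, for every $\varepsilon>0$, all $k\ge k_0(J,\varepsilon)$ and all $\|x(0)-x^\ast\|\le\delta$,*
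$$\|x(t)-x^\ast\|\le\beta(\|x(0)-x^\ast\|,t)+\varepsilon\quad\text{for all }t\ge0.\tag{10}$$
*If $n\ge2$, or if $n=1$ and $J$ is not Riccati, then $x(t)-x^\ast$ moreover stays within $\varepsilon$ of the solution of $\dot z=f(z)$ with the same initial value.*

*Proof.* System (1) is unchanged when the state and the cost are translated together, so take $x^\ast=0$.

Let $H_k$ consist of the real functions on $\overline{B_{4\delta}}$ that extend holomorphically, with bound $k$, to the complex $1/k$-neighborhood of this ball. By Montel's theorem, $H_k$ is compact in $C^2$. Let $H_k^0$ be the set of its Riccati members, which is closed by Lemma 2. Let $H_k^1$ be the set of its members at uniform distance at least $1/k$ from all Riccati functions. On the compact family $H_k^0\cup H_k^1$, with $D=B_{2\delta}$, define
$$V_k(J,x)=\begin{cases}-k\nabla J(x),&J\in H_k^0,\\ f(-h_k(J,x)),&J\in H_k^1,\end{cases}\qquad h_k(J,x)=\frac{\int_{B_{2\delta}}h\,e^{-kJ(x+h)}dh}{\int_{B_{2\delta}}e^{-kJ(x+h)}dh}.$$

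By the identity theorem, the germ of $J$ at $x$ determines $J$ on $x+B_{2\delta}$ and determines whether $J$ is Riccati. Thus $V_k$ is a local rule, and Proposition 1 applies to $V_k+k\nabla J$. The components of $\nabla J$ are uniform limits of readings. By Lemma 3, $V_k$ is realizable. Let $(u_1^k,u_2^k)$ satisfy (3) on $K=\overline{B_{3\delta/2}}$ with accuracy $1/k$.

Fix $J$ as in the theorem, and assume without loss of generality that $\varepsilon<\delta/2$.

*Case 1: $J$ is not Riccati.* Then $J\in H_k^1$ for all large $k$. For $x\in K$, the ball $x+B_{2\delta}$ contains $B_{\delta/2}$ and lies in $B_{4\delta}$. The weight $e^{-kJ}$ concentrates at $0$, so $h_k(J,x)\to-x$ uniformly on $K$. Hence (3) holds with $f$ in place of $V$ and with an accuracy $\varepsilon_k\to0$.

By Gronwall's inequality, on each unit time interval the solution deviates from the flow of $f$ by at most $C\varepsilon_k$. This flow contracts distances by $e^{-\lambda t}$, since $-f$ is the gradient of a $\lambda$-strongly convex function. Summing a geometric series gives $\|x(t)-z(t)\|\le C'\varepsilon_k$ while $x$ remains in $K$. For large $k$, this bound prevents $x$ from reaching $\partial K$ and proves both assertions.

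*Case 2: $J$ is Riccati.* Uniqueness of the minimizer forces $n=1$. Moreover, $J-J(0)$ is a positive multiple of $x^2$, of $\cosh\kappa x-1$, or of $1-\cos\kappa x$ with $0<4\delta\kappa<2\pi$. In each case $xJ'(x)>0$ on $K\setminus\{0\}$. Let $\mu>0$ be the minimum of $|J'|$ on $\{\varepsilon/2\le|x|\le3\delta/2\}$.

If $|x(t)|>\varepsilon/2$, let $s$ be the last earlier time with $|x(s)|=\varepsilon/2$, or $s=0$ if there is none. Then (3) gives
$$|x(t)|\le|x(s)|-(k\mu-1/k)(t-s)+1/k .$$
Once $1/k\le\varepsilon/2$ and $k\mu-1/k\ge\max_K|f|$, this implies (10) and keeps $x$ inside $K$. ∎

No bound on the degree and no sign condition is used, and $J$ may have other local minima.

### D. Dither Amplitude

The preceding arguments give no bound on the dithers. For (2), the estimates of [1] guarantee accuracy $\varepsilon$ at an amplitude of order $\varepsilon^{-(2q+1)}$. For analytic data, every positive exponent suffices at sampling instants, even for rules that are not finite combinations of brackets.

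**Assumption 1.** *The costs in the compact family $\mathcal K$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $D$. In addition, one of the following holds:*

*A1.1) $V\in\mathcal L_0$;*

*A1.2) no cost is Riccati on a ball, and $V(J,x)=\Phi(y)$, where $y=y(J,x)$ lists the derivatives of $J$ at $x$ up to a fixed order, and $\Phi$ is real-analytic on an open set containing all these vectors.*

**Theorem 3.** *Let Assumption 1 hold and let $K\subset D$ be compact. There is a $C>0$ such that, for every large $L$, some piecewise constant input on $[0,1]$ has the following properties. Its amplitude and its number of pieces are at most $\exp(C\sqrt L\log L)$. For every $J\in\mathcal K$ and every solution $\bar x:[0,1]\to K$ of $\dot{\bar x}=V(J,\bar x)$, the solution of (1) from $\bar x(0)$ satisfies*
$$\|x(1)-\bar x(1)\|\le e^{-L},\qquad\max_{0\le t\le1}\|x(t)-\bar x(t)\|\le e^{-\sqrt L}.$$
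*Under A1.1), the factor $\log L$ can be omitted.*

Fix a compact neighborhood $K_1\subset D$ of $K$. A *circuit* builds a field from the generators $e$ and $Je$, $\|e\|=1$, by the operations $cX$ with $|c|\le1$, $X+Y$ and $[X,Y]$. Its *depth* is the largest number of nested operations. It is *$A$-bounded* if, for all $J\in\mathcal K$, each of its fields is holomorphic and bounded by $A$ on the complex $1/A$-neighborhood of $K_1$. The key point is that (6) can double the degree of a polynomial at constant additional depth.

**Lemma 4.** *Under A1.2), for every large $L$ there is an $L^{O(1)}$-bounded circuit of depth $O(\log L)$ whose output $W$ satisfies $\|W-V\|\le e^{-2L}$ on $\mathcal K\times K_1$.*

*Proof.* By Montel's theorem, all derivatives of $J$ at $x$ are continuous on $\mathcal K\times K_1$. Apply Lemma 2 with $\rho=0$ and take a finite subcover. Enlarge $y\in\mathbb R^d$ so that the resulting functions $\Delta_{a,b}$ are polynomials in $y$. A partition of unity of Gevrey class 2 then writes $V$ on $\mathcal K\times K_1$ as a finite sum of terms $F(y)e$. Here $F$ is of Gevrey class 2 and has compact support in $\{\Delta\ne0\}$, for some $\Delta=\Delta_{a,b}$ with $a,b\in M_e$. It suffices to treat one term.

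Put $z=(z_0,\dots,z_d)=\kappa\Delta\cdot(1,y)$, with $\kappa>0$ so small that $z\in[-1,1]^{d+1}$ on $\mathcal K\times K_1$. Then
$$F(y)=G(z):=\chi(z_0)\,F(z_1/z_0,\dots,z_d/z_0)$$
for a suitable Gevrey cutoff $\chi$ vanishing near $0$. Since $G$ is of Gevrey class 2, its tensor Chebyshev coefficients are $O(e^{-c\sqrt{|\alpha|}})$. Its truncation $G_L$ at a degree $O(L^2)$ has error at most $e^{-3L}$.

For a polynomial $P$, define $X_P=\Delta^{-1}(P(z)-P(0))e$, which is polynomial in $y$. The fields $X_{z_i}$ are fixed elements of $\mathcal L_0$. If $X_P=c_1e$ and $X_Q=c_2e$, then
$$X_{PQ}=P(0)X_Q+Q(0)X_P+\Delta\,c_1c_2\,e .$$
By (5) and (6), this product costs constant depth when $P(0)$ and $Q(0)$ are bounded.

The Chebyshev recursions $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$ therefore produce $X_{T_j(z_i)}$ in depth $O(1+\log j)$. Taking products of $d+2$ factors and then a balanced sum of $L^{O(1)}$ terms, we obtain
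$$\kappa^{-1}X_{z_0G_L}=G_L(z)\,e$$
in depth $O(\log L)$.

Each polynomial $P$ used has degree $L^{O(1)}$ and is bounded by $L^{O(1)}$ on the cube. By the Markov and Bernstein inequalities, $\nabla P$ is bounded by $L^{O(1)}$ on a complex $L^{-O(1)}$-neighborhood of the cube. Since
$$X_P=\kappa\Big(\int_0^1\nabla P(sz)^\top(1,y)\,ds\Big)e,$$
these fields satisfy the required bound. The remaining fields of the circuit arise from them by a bounded number of operations, and Cauchy's estimates bound them as well. ∎

*Proof of Theorem 3.* Use the circuit of Lemma 4, or a fixed circuit for $W=V$ under A1.1). Put $k=\lceil2\sqrt L\rceil$ and $t_0=e^{-4k}$. For large $L$ the circuit is $e^k$-bounded. Its fields therefore have derivative at most $e^{2k}$ on $K_1$. Within $K_1$, their flows over a total time $t_0$ move points by at most $e^{-3k}$ and expand distances by a factor of at most two.

*Step 1: product formulas.* Let $Z=X+Y$ and $\nu=1$, or $Z=[X,Y]$ and $\nu=2$. We claim that there is a composition $\Pi_k(\tau)$ of at most $C_0^k$ flows of $X$ and $Y$, with times $c_j\tau$ and $\sum_j|c_j|\le C_0^k$, which agrees with $\exp(\tau^\nu Z)$ up to $O(\tau^k)$. Here $C_0$ is an absolute constant.

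For $k=\nu+1$, take the Trotter product or the group commutator. To raise the order, put
$$\Pi_{k+1}(\tau)=\Pi_k(a\tau)^2\,\Pi_k(b\tau)^{-1},\qquad a^\nu=(2-2^{\nu/k})^{-1},\quad b=2^{1/k}a .$$
Then $a,b\le3$, $2a^\nu-b^\nu=1$ and $2a^k-b^k=0$. By the Baker–Campbell–Hausdorff formula, the error of order $k$ cancels, which proves the claim.

For $x\in K_1$, the difference $\Pi_k(\tau)x-\exp(\tau^\nu Z)x$ is holomorphic in $\tau$ and bounded by one for $|\tau|\le(2C_0^ke^{2k})^{-1}$. By the Schwarz lemma, it is at most $e^{-k^2}$ for $|\tau|\le t_0C_0^{-k}$. The same holds for $\Pi_k(\tau)^{-1}$ and $-Z$.

*Step 2: induction on depth.* We claim the following for a constant $C_1$. For a field at depth $i$ and $|t|\le t_0$, there is a composition of at most $e^{C_1ki}$ generator flows, with times of modulus at most $t_0$ that do not depend on $J$, such that:

- the path stays within $\zeta_i=3(i+1)e^{-3k}$ of its initial point;
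- it ends within $\eta_i=e^{C_1ki-k^2}$ of the time-$t$ flow of the field.

This is asserted whenever the closed $\zeta_i$-ball about the initial point lies in $K_1$. Since $i=O(\log k)$, we have $\eta_i\le e^{-k^2/2}$ for large $L$.

The claim is immediate for generators and for scalar multiples. For a sum or bracket at depth $i+1$, use $m=\lceil C_0^{2k}/t_0\rceil$ copies of $\Pi_k(\tau)^{\pm1}$ with $\tau^\nu=|t|/m$. Then $\tau\le t_0C_0^{-k}$, so the total time in each copy is at most $t_0$. Replace each of the at most $mC_0^k$ flows by its composition from depth $i$.

Each resulting error grows by a factor of at most two within its copy, and by another factor of at most two along the remaining flow of $Z$. The total error is thus at most
$$4mC_0^k\eta_i+2me^{-k^2}\le\eta_{i+1}$$
if $C_1$ is large enough. The same bound, applied successively to the initial parts of the composition, shows that each substituted piece starts within $3e^{-3k}$ of the initial point. This justifies the use of the induction hypothesis and gives the bound $\zeta_{i+1}$.

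*Step 3: unit time.* Divide $[0,1]$ into $S=\lceil e^{4k}\rceil$ equal intervals. On each, run the composition for $W$ and $t=1/S$, giving its flows equal durations. The derivative of $V$ on $K_1$ is bounded independently of $L$. The discrete Gronwall inequality therefore bounds the error at the division points by
$$O\big(Se^{-k^2/2}+e^{-2L}\big)\le e^{-L}.$$
Between these points the error is $O(e^{-3k}\log L)\le e^{-\sqrt L}$. The amplitude and the number of pieces are $e^{O(k\log L)}$, or $e^{O(k)}$ if the depth is fixed. ∎

This gives an acceleration result that does not rely on large inputs.

**Corollary 1.** *Under the conditions of Theorem 3, suppose that there are $\delta,\lambda>0$ such that, for each $J\in\mathcal K$, the closed $\delta$-ball about its minimizer $x^\ast$ lies in $K$, and the flow of $V$ on this ball satisfies $\|\bar x(t)-x^\ast\|\le e^{-\lambda t}\|\bar x(0)-x^\ast\|$. Then there are piecewise constant dithers bounded by one and times $t_j\to\infty$, both independent of $J$, such that every solution of (1) starting in this ball tends to $x^\ast$ and*
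$$t_j^{\,s}\,\|x(t_j)-x^\ast\|\to0\quad\text{for every }s>0 .$$

*Proof.* Concatenate the inputs of Theorem 3 for $L=j+j_0$, $j=0,1,\dots$, slowing each down to duration $\exp(C\sqrt L\log L)$. Their amplitudes are then at most one. The distances $d_j=\|x(t_j)-x^\ast\|$ at the junction times satisfy
$$d_{j+1}\le e^{-\lambda}d_j+e^{-j-j_0}.$$
For large $j_0$, they remain at most $\delta$ and decay exponentially in $j$, while $t_j=e^{o(j)}$. On $[t_j,t_{j+1}]$, the distance to $x^\ast$ is at most $d_j+e^{-\sqrt{j+j_0}}$. ∎

The flow (2) and its multi-variable version satisfy A1.1). Hence Corollary 1 covers uniformly analytic families on which the exponential stability conditions of [1] hold with common constants.

## IV. Examples

### A. Single-variable costs

The simulations in [1] use non-polynomial costs of degrees two, four and six. The first, $J=4(\cosh(x/2)-1)$, is Riccati with $c=1/4$. Its Newton field $-2\tanh(x/2)$ does not solve $f'''=f'/4$. By the proof of Theorem 1, no dithers make (1) approximate this field arbitrarily well, even when the cost is known.

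The other two costs are not Riccati on any interval, because a nonconstant solution of $\varphi'''=c\varphi'$ has no point where $\varphi'=\varphi''=0$. For them, every local rule is realizable. The same holds for every analytic cost on an interval with a degenerate strict minimum.

### B. Multi-variable costs

Let $n\ge2$, and let $\mathcal K$ be compact in $C^2(D)$ with everywhere invertible Hessians. Since a Riccati function has a Hessian of rank at most one, Theorem 1 shows that the Newton rule $-(\nabla^2J)^{-1}\nabla J$ is realizable by (1). No Hessian estimator or inversion filter is needed. If the family is uniformly analytic, Theorem 3 applies as well.

Next, consider $J=(x_2-x_1-x_1^2)^2+x_1^4$, which has a degenerate minimum at the origin. Since $\partial^3J/\partial x_1^3(0)=12$, the origin is not an equilibrium of the multi-variable Lie bracket system of [1] for any $q\ge1$. The dithers of Theorem 2 steer (1) toward it along nearly straight lines, with the estimate (10).

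## V. Conclusion and Future Work

Once resonances are admitted, the classical loop approximates every local rule on compact families without Riccati pieces, and every nonconstant Riccati piece is an obstruction. This settles the unknown-degree problem of [1], in its practical form, for analytic costs with a unique global minimizer. Under Assumption 1, the sampled error also decays faster than every power of the dither amplitude.

These results describe what the loop can do and are not a tuning procedure. The constants in Theorem 3 may be large, and its rate is not claimed to be optimal. That theorem does not cover the dithers of Theorem 2, which rely on analytic continuation and should be expected to be very sensitive to noise. Lower bounds on the amplitude, noise margins, and plants with dynamics remain open.
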